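\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AER}{\forall\exists\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}

\title{\bf Deciding Whether Sparse Network Training Always Has an Optimum Is $\forall\exists\mathbb{R}$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a neural network is usually posed as minimization, yet the minimum need not exist. For a linear network with a prescribed sparsity mask and whitened inputs, it exists for all labels exactly when the representable matrices form a closed set. Le, Riccietti and Gribonval showed that this property is decidable and left open whether it can be tested efficiently. We determine its complexity: it is complete for $\AER$, the second level of the real polynomial hierarchy. Hardness holds with one hidden layer in which all but three units have a single input and a single output. Hence there is no polynomial-time test unless $\mathrm{P}=\mathrm{NP}$, and neither answer has short certificates unless the polynomial hierarchy collapses. The same completeness holds for ReLU networks with given training inputs. When the inputs are arbitrary, we obtain explicit criteria. A sparse one-hidden-layer ReLU network has an optimum on every data set if and only if its hidden-to-output graph is a union of stars. A fully connected ReLU network with hidden widths at least three has this property if and only if it has one hidden layer and one output.
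\end{abstract}

\section{Introduction}

Sparse architectures are a standard way to reduce the cost of neural networks. A mask is obtained by pruning \citep{frankle} or copied from a fast linear transform \citep{dao}, and the remaining weights are fitted to data. Analyses of this procedure often take a global minimizer for granted. When there is none, every parameter sequence whose loss approaches the infimum diverges, whichever optimizer produces it. It is therefore natural to ask \emph{which} masks guarantee an optimum, and whether they can be recognized before training.

Unattained infima are familiar in low-rank approximation of tensors \citep{desilva}, of incomplete matrices \citep{gillis}, and of matrices with sparse corruptions \citep{tanner}. For neural networks, \citet{petersen} proved that the functions realized by a fixed architecture typically do not form a closed set. On finite samples, \citet{lim} exhibited a one-hidden-layer ReLU network with several outputs that has no best fit. With one hidden layer and one output, training splits into finitely many convex problems and an optimum exists \citep{arora}. These works treat particular families of models and do not give a criterion for a general mask.

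The closest work is by Le, Riccietti and Gribonval. \citet{le-a} showed that matrix factorization with fixed supports is NP-hard and may have no minimizer, as happens for the LU pattern. \citet{le-b} identified the closedness of the set of masked matrix products as the central property. They proved that it is necessary for the corresponding ReLU network to have an optimum on every data set, and that sparse one-hidden-layer networks with a scalar output always have one. They also showed that closedness is decidable, by a quantifier elimination procedure of doubly exponential cost. The existence of an efficient test was left open, as was the gap between their necessary and their sufficient conditions.

A separate literature studies training through the first-order theory of the reals. Deciding whether a network can fit a \emph{given} data set is $\exists\R$-complete \citep{abrahamsen,bertschinger}. However, such reductions choose the labels. Closedness concerns all labels at once, so a reduction must also handle labels that violate its intended encoding. The upper bound is not immediate either, because the definition of closedness uses more than two blocks of quantifiers. Quantifiers of this topological kind were studied by \citet{burgisser}, \citet{jungeblut} and \citet{schaefer}.

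We make three contributions. First, we prove that closedness is $\AER$-hard for one hidden layer with only three shared units. Second, we prove membership in $\AER$ at every depth, which settles the complexity of the problem of \citet{le-b}. Third, we turn to ReLU networks on arbitrary data. We characterize the one-hidden-layer masks that always admit an optimum, and show that the guarantee for scalar outputs fails in deeper fully connected networks. To our knowledge, no hardness result for the closedness problem was previously known.

Section~\ref{sec:method} formulates the problem and describes the reduction. Section~\ref{sec:theory} states the complexity results, Section~\ref{sec:relu} treats ReLU networks, and Section~\ref{sec:discussion} discusses what remains open. The longer proofs are in Supplementary~S1--S5.

\section{Method}\label{sec:method}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $s_+=\max(s,0)$. The standard basis vectors are $e_1,e_2,\dots$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The size of a formula is its length, with polynomials written as sums of monomials, exponents in unary and integer coefficients in binary. The class $\AER$ consists of the problems that reduce in polynomial time to deciding a sentence $\forall x\in\R^n\,\exists y\in\R^m:\varphi(x,y)$, where $\varphi$ is a Boolean combination of polynomial equations and inequalities with integer coefficients. It contains $\Pi_2^{\rm p}$ and is contained in PSPACE \citep{renegar,schaefer}.

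\subsection{Sparse Networks and Existence of Optima}

A \emph{mask} of depth $L$ is a tuple $I=(I_1,\dots,I_L)$ with $I_l\subseteq[d_l]\times[d_{l-1}]$, given as a list of binary matrices. The weight matrix $W_l$ must vanish outside $I_l$. The linear network represents the set
\[
\cL(I)=\{W_L\cdots W_1:\ \operatorname{supp}W_l\subseteq I_l\text{ for all }l\}.
\]
A network with activation $\sigma$ has an unrestricted bias at every hidden and output unit, and applies $\sigma$ at every hidden unit. For training inputs $X=(x_1,\dots,x_N)$, its \emph{prediction set} $\cF_\sigma(I,X)\subseteq\R^{d_L\times N}$ consists of the matrices $(f(x_1),\dots,f(x_N))$, where $f$ ranges over these networks.

Least-squares training has an optimum for every label matrix if and only if the prediction set is closed \citep{le-b}. Indeed, a nonempty closed set contains a point nearest to any label matrix, while a label matrix in the closure but outside the set gives an unattained infimum of zero. For a linear network whose input matrix has full row rank, the prediction set is an injective linear image of $\cL(I)$. This leads to the following problem.

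\begin{center}
\textsc{Closedness}: given a mask $I$, decide whether $\cL(I)$ is closed.
\end{center}

\subsection{Shared and Private Hidden Units}

Call a hidden unit \emph{private} if it has exactly one input and one output. We describe masks with three further, \emph{shared}, units by graphs. A \emph{diagram} is a simple bipartite graph with edge set $E$, whose two sides are called \emph{points} and \emph{lines}. Each vertex $v$ has a nonempty \emph{type} $K_v\subseteq\{1,2,3\}$. An \emph{assignment} gives each vertex a vector $u_v\in\R^3$ supported in $K_v$. Its edge values are
\[
\Phi(u)=\big(\langle u_p,u_q\rangle\big)_{(p,q)\in E}\in\R^E .
\]

\begin{proposition}\label{prop:diagram}
From a diagram one can compute in polynomial time a mask $I$ of depth two, with three shared hidden units and all others private, such that
\[
\cL(I)=\{A:\ (A_{pq})_{(p,q)\in E}\in\operatorname{im}\Phi\}.
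\]
\end{proposition}

\begin{proof}
Take the points as outputs and the lines as inputs. Connect shared unit $c\in\{1,2,3\}$ to the vertices whose type contains $c$. These units contribute $\langle u_p,u_q\rangle$ to entry $(p,q)$. For each pair $(p,q)\notin E$, add a private unit from $q$ to $p$. It makes that entry arbitrary and affects no other entry.
\end{proof}

Thus $\cL(I)$ is closed exactly when $\operatorname{im}\Phi$ is closed, and it contains all matrices exactly when $\Phi$ is onto.

\subsection{From Sentences to Regular Equations}

We use two published results.

\begin{fact}[\citealp{schaefer}]\label{fact:complete}
Given a polynomial $P$ with integer coefficients, it is $\AER$-complete to decide the sentence
\begin{equation}\label{eq:sentence}
\forall x\in[0,1]^n\ \exists y\in[0,1]^m:\ P(x,y)=0 .
\end{equation}
\end{fact}

\begin{fact}[\citealp{renegar}; \citealp{bpr}, Theorem~14.16]\label{fact:qe}
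There is an absolute integer constant $c$ with the following property. A prenex formula over the reals of size $s\ge2$, with at most three quantifier blocks and at most two free variables, is equivalent to a quantifier-free formula whose polynomials have degree at most $2^{s^c}$ and integer coefficients of bit length at most $2^{s^c}$. The degree bound also holds for formulas with real coefficients, each counted as one symbol.
\end{fact}

Cauchy's lower bound on nonzero roots turns Fact~\ref{fact:qe} into a \emph{threshold property}: if such a formula has integer coefficients and one free variable, then its truth value is constant on $(0,2^{-2^k}]$ for $k=s^c+1$.

Fix a sentence \eqref{eq:sentence}, and let $k$ be given by the threshold property for
\begin{equation}\label{eq:theta}
\Theta(t):\qquad \forall x\in[0,1]^n\ \exists y\in[0,1]^m:\ P(x,y)^2<t .
\end{equation}
Write the following strict inequalities as $p_j(x,y,t_0,\dots,t_k)>0$, $j\in[J]$:
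\begin{equation}\label{eq:strict}
0<y_i<1\ \ (i\in[m]),\qquad 0<2t_0<1,\qquad 0<t_i<t_{i-1}^2\ \ (i\in[k]),\qquad P(x,y)^2<t_k .
\end{equation}
The universal variable $x_l$ will be encoded by a $2\times2$ matrix $M^l$, through
\[
\alpha_l=M^l_{11}M^l_{22},\qquad \beta_l=M^l_{12}M^l_{21}.
\]
Call $M=(M^1,\dots,M^n)$ \emph{admissible} if $(\alpha_l,\beta_l)\neq(0,0)$ for every $l$. With unknowns $w=(x,y,t_0,\dots,t_k,z_1,\dots,z_J)$, let $g(M,w)=0$ denote the system
\begin{equation}\label{eq:system}
(\alpha_l^2+\beta_l^2)x_l-\alpha_l^2=0\quad(l\in[n]),\qquad z_j^2p_j-1=0\quad(j\in[J]).
\end{equation}

\begin{lemma}\label{lem:regular}
(a) If \eqref{eq:sentence} is true, then for every admissible $M$ there is a solution $w$ of \eqref{eq:system} at which the Jacobian $D_wg$ has full row rank.

(b) If \eqref{eq:sentence} is false, there is $x^*\in[0,1]^n$ such that \eqref{eq:system} has no solution whenever every $(\alpha_l,\beta_l)$ is a nonzero multiple of $(\sqrt{x_l^*},\sqrt{1-x_l^*})$.
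\end{lemma}

\subsection{Construction of the Mask}

We evaluate $g$ by von Staudt's ruler constructions, the classical tool behind the universality theorems of \citet{mnev} and \citet{shor}. We need a version that is nondegenerate at every argument.

\begin{lemma}\label{lem:ruler}
Start from the points $e_1,e_2,e_3,(1,1,1)$, the lines $e_j-M^l_{ij}e_3$ for $i,j\in[2]$ and $l\in[n]$, and one point $(w_s,0,1)$ for each coordinate of $w$. In polynomial time one can list steps, each adding the cross product of two earlier points as a line, or of two earlier lines as a point, such that for all real $(M,w)$:
\begin{enumerate}
\item the two vectors used in each step are linearly independent;
\item for each component $g_s$, a designated added point is a nonzero multiple of $(g_s(M,w),0,1)$.
\end{enumerate}
\end{lemma}

We call all these vectors \emph{nominal}. They are polynomial in $(M,w)$. To keep vectors from vanishing, we attach guards. A \emph{$K$-guard} of a vertex is a new neighbor of type $K$ with no other edge. Algorithm~\ref{alg} assembles the diagram.

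\begin{algorithm}[htb]
\caption{Mask associated with a sentence \eqref{eq:sentence}}\label{alg}
\begin{enumerate}
\item \textbf{Base vertices.} For $c\in[3]$, represent $e_c$ by a point of type $\{c\}$ with a $\{c\}$-guard. Represent $(1,1,1)$ by a point of type $[3]$ with a $\{1\}$-, a $\{2\}$- and a $\{3\}$-guard. Represent $e_j-M^l_{ij}e_3$ by a line $v^l_{ij}$ of type $\{j,3\}$ with a $\{j\}$-guard.
\item \textbf{Working vertices.} Represent $(w_s,0,1)$ by a point of type $\{1,3\}$ with a $\{3\}$-guard. For each step of Lemma~\ref{lem:ruler}, add a vertex of type $[3]$ with a $[3]$-guard, joined to its two parents by \emph{construction edges}.
\item \textbf{Tests.} For each $g_s$, add a fresh working line $e_2\times e_3=e_1$ as in Step 2. Join it to the point designated for $g_s$ by a \emph{test edge}.
\item \textbf{Input blocks.} For each $l\in[n]$, add points $q^l_1,q^l_2$ of type $[3]$ and lines $r^l_1,r^l_2$ of types $\{1\},\{2\}$, all without guards. Add the \emph{input edges} $(q^l_i,r^l_j)$ and $(q^l_i,v^l_{ij})$ for $i,j\in[2]$.
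\item \textbf{Output} the mask given by Proposition~\ref{prop:diagram}.
\end{enumerate}
\end{algorithm}

\begin{remark}[\textbf{Unintended labels}]
The intended value on construction and test edges is zero. A regular solution of \eqref{eq:system} makes all sufficiently small values attainable on these edges, and rescaling the working vertices then makes all values attainable. The input blocks let the labels prescribe the ratio $\alpha_l:\beta_l$, while no labels can force $\alpha_l=\beta_l=0$. Together these two devices control every label matrix.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Hardness with Three Shared Units}

\begin{theorem}\label{thm:hard}
Algorithm~\ref{alg} runs in polynomial time and returns a mask $I$ of depth two in which all but three hidden units are private.
\begin{enumerate}
\item If \eqref{eq:sentence} is true, then $\cL(I)=\R^{d_2\times d_0}$.
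\item If \eqref{eq:sentence} is false, then $\cL(I)$ is not closed.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:hard} separates two extremes. In the first case the sparse network is as expressive as a dense linear map, so it has an optimum on every data set, whether or not the inputs have full rank. In the second case the standard basis vectors can be labeled so that the loss approaches zero only along diverging weights.

\subsection{A Matching Upper Bound}

\begin{theorem}\label{thm:upper}
Given finitely many quadratic polynomials $Q_i(a,w)$ with rational coefficients, deciding whether
$S=\{a:\ \exists w\ \text{with}\ Q_i(a,w)=0\ \text{for all } i\}$
is closed lies in $\AER$.
\end{theorem}

The difficulty in Theorem~\ref{thm:upper} is that a point outside the closure of $S$ can be arbitrarily near $S$, so no fixed tolerance recognizes limit points. We exhaust the complement of $S$ by compact sets with short universal descriptions. On each of them a fixed tolerance suffices.

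\begin{corollary}\label{cor:main}
\textsc{Closedness} is $\AER$-complete, both when the depth is part of the input and for every fixed depth $L\ge2$. The same holds for deciding whether $\cL(I)$ contains all matrices.
\end{corollary}

\begin{proof}
Introduce variables for the weights and for the entries of the partial products $W_l\cdots W_1$. This puts $\cL(I)$ in the form of Theorem~\ref{thm:upper}. Containing all matrices is a $\forall\exists$ statement by definition. Hardness for $L=2$ follows from Fact~\ref{fact:complete} and Theorem~\ref{thm:hard}. Appending layers with diagonal masks does not change $\cL(I)$, which gives hardness for larger $L$.
\end{proof}

Since $\Pi_2^{\rm p}\subseteq\AER$, the problem is both NP-hard and coNP-hard, and it belongs to neither NP nor coNP unless the polynomial hierarchy collapses. Under that hypothesis, the bad masks cannot be characterized by any family of efficiently checkable obstructions, such as embedded LU patterns.

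\section{Application to ReLU Networks}\label{sec:relu}

We first fix the training inputs and ask about all labels.

\begin{corollary}\label{cor:activation}
Let $\sigma:\R\to\R$ be continuous and nonconstant. Given a mask $I$ and rational inputs $X$, deciding whether $\cF_\sigma(I,X)$ is closed is $\AER$-hard, even for one hidden layer and $X=(0,e_1,\dots,e_{d_0})$. For ReLU the problem is $\AER$-complete.
\end{corollary}

\begin{proof}
The matrix with columns $f(e_j)-f(0)$ equals $W_2H$, where $H_{kj}=\sigma((W_1)_{kj}+b_k)-\sigma(b_k)$ and $b_k$ is the bias of hidden unit $k$. The matrix $H$ is supported in $I_1$. If each $\sigma(b_k)$ is interior to the range of $\sigma$, then every sufficiently small matrix supported in $I_1$ occurs as $H$, and scale can be absorbed in $W_2$. The output bias makes $f(0)$ arbitrary. Hence $\cF_\sigma(I,X)$ is linearly isomorphic to $\R^{d_2}\times\cL(I)$, and Theorem~\ref{thm:hard} applies. For membership, express each relation $h=s_+$ by $s=a^2-b^2$, $ab=0$, $h=a^2$, and use Theorem~\ref{thm:upper}.
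\end{proof}

Next, call a ReLU architecture \emph{well posed} if least-squares training has an optimum on every finite data set. For one hidden layer, call a hidden unit \emph{live} if the mask gives it at least one input and at least one output. Let $\Gamma(I)$ be the bipartite graph of allowed connections between live units and outputs. An isolated vertex counts as a star.

\begin{theorem}\label{thm:shallow}
A one-hidden-layer ReLU architecture is well posed if and only if every connected component of $\Gamma(I)$ is a star. Otherwise, with $r$ live units, there is a data set of size $4r+3$ on which the infimum of the loss is zero and is not attained.
\end{theorem}

The criterion can be checked in linear time. It includes the scalar-output theorem of \citet{le-b}, where $\Gamma(I)$ is a single star, and the failure for several outputs found by \citet{lim}. It is consistent with Corollary~\ref{cor:activation}, because requiring an optimum for all inputs eliminates every complicated mask. Our last result shows that a scalar output gives no protection at greater depth.

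\begin{theorem}\label{thm:deep}
Consider a fully connected ReLU architecture with at least two hidden layers, each of width at least three, and with any numbers of inputs and outputs. There is a finite data set on which the infimum of the loss is zero and is not attained.
\end{theorem}

By Theorems~\ref{thm:shallow} and~\ref{thm:deep}, a fully connected ReLU architecture of depth $L\ge2$ with hidden widths at least three is well posed exactly when it has one hidden layer and one output.

\section{Discussion}\label{sec:discussion}

We have determined the complexity of recognizing the masks for which sparse linear training always has an optimum, and likewise for ReLU training on given inputs. Three shared units already make the problem $\AER$-complete. An efficient guarantee of existence must therefore come from a restricted family of masks, from a condition that is only sufficient, or from a coercive penalty such as weight decay.

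Several questions remain. We do not know the complexity with two shared units. We have not classified the well-posed deep ReLU architectures with general masks or with hidden widths below three. Finally, our results concern all labels. They do not say when the labels without an optimum have positive Lebesgue measure, which is the relevant question under continuous label noise.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

\section{Proofs of Lemmas~\ref{lem:regular} and~\ref{lem:ruler}}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
(a) Put $x_l=\alpha_l^2/(\alpha_l^2+\beta_l^2)\in[0,1]$. Choose $t_0,\dots,t_k$ with $0<2t_0<1$ and $0<t_i<t_{i-1}^2$. Some $y\in[0,1]^m$ has $P(x,y)=0$, so by continuity some $y\in(0,1)^m$ has $P(x,y)^2<t_k$. Now every $p_j$ is positive, and $z_j=p_j^{-1/2}$ completes a solution. The Jacobian with respect to $(x,z)$ is square and triangular. Its diagonal entries $\alpha_l^2+\beta_l^2$ and $2z_jp_j$ are nonzero.

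(b) For some $x$, the minimum of $P(x,\cdot)^2$ on $[0,1]^m$ is positive. Thus \eqref{eq:theta} fails for all small $t>0$, and by the threshold property it fails at $t=2^{-2^k}$. Choose $x^*$ with $P(x^*,y)^2\ge2^{-2^k}$ for all $y\in[0,1]^m$. Under the stated condition on $M$, a solution of \eqref{eq:system} has $x=x^*$ and satisfies \eqref{eq:strict}. Then $P(x^*,y)^2<t_k<2^{-2^k}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ruler}]
Read vectors as homogeneous coordinates, so that $(X,Y,1)$ is the affine point $(X,Y)$. Cross products give joins and intersections, and two nonzero vectors are independent exactly when they represent distinct points or distinct lines. The points $e_1,e_2$ are the horizontal and vertical directions, and $e_3$ is the origin.

From the four constant points, construct both axes, the line $X=1$, the diagonal $Y=X$, the line at infinity, and the point at infinity of the diagonal. Afterwards we use only three operations, each of which combines distinct objects:
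\begin{itemize}
\item joining an affine point to a point at infinity;
\item joining the origin to an affine point on $X=1$;
\item intersecting two nonparallel affine lines.
\end{itemize}

Say that $s$ is \emph{stored} if the point $(s,0)$ is available. From any one of the point $(s,0)$, the line $X=s$ and the line $Y=s$, these operations give the other two, passing through $(s,s)$ on the diagonal when needed. They then give $(0,s)$ and $(1,s)$. In particular, we can store $1$, each $w_s$, each $M^l_{ij}$, and the second coordinate of any available affine point.

Let $s$ and $t$ be stored. The line through the origin and $(1,t)$ meets $X=s$ at $(s,st)$. The line of slope one through $(0,t)$ meets $X=s$ at $(s,s+t)$ and meets the horizontal axis at $(-t,0)$. So multiplication, addition and negation each take a bounded number of steps, valid for all real $s,t$. Building the integer coefficients from their binary expansions, we store every $g_s$ in polynomially many steps.
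\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}

The running time and the form of the mask follow from Lemma~\ref{lem:ruler} and Proposition~\ref{prop:diagram}. It remains to study $\operatorname{im}\Phi$.

Say that the \emph{guard conditions} hold if, for each $K$-guard of a vertex $v$, the restriction of $u_v$ to $K$ is nonzero. These conditions are open, are preserved by multiplying vectors by nonzero scalars, and hold for the nominal vectors. When they hold, the guard edges can be given arbitrary values, since each guard has only one edge. Conversely, nonzero values on all guard edges imply the guard conditions.

Call the construction and test edges \emph{working edges}. Each has one or two working endpoints, and any other endpoint is a base vertex. No input edge meets a working vertex.

\subsection*{True sentences}

Let $T\in\R^E$ be arbitrary. We construct an assignment with $\Phi(u)=T$.

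\emph{Step 1: input edges.} Fix $l$ and omit it from the notation. Let $a_{ij}$ and $c_{ij}$ be the values of $T$ on $(q_i,r_j)$ and $(q_i,v_{ij})$. We use the vectors
\[
u_{q_i}=(q_{i1},q_{i2},\rho_i),\qquad u_{r_j}=\phi_je_j,\qquad u_{v_{ij}}=e_j-M_{ij}e_3,
\]
so the equations to be solved are
\begin{equation}\label{eq:block}
\phi_jq_{ij}=a_{ij},\qquad q_{ij}-\rho_iM_{ij}=c_{ij}\qquad(i,j\in[2]).
\end{equation}
If column $j$ of $a$ is zero, take $\phi_j=0$ and $q_{ij}=c_{ij}+1$. Otherwise take $q_{ij}=a_{ij}/\phi_j$, choosing $\phi_j\ne0$ so that column $j$ of $q$ differs from column $j$ of $c$. In both cases $B=q-c$ has no zero column.

If row $i$ of $B$ is nonzero, take $\rho_i=1$ and let row $i$ of $M$ equal that row. Otherwise take $\rho_i=0$ and let row $i$ of $M$ be $(1,1)$. Then \eqref{eq:block} holds, and $M$ has no zero row or column. In a $2\times2$ matrix, every diagonal entry shares a row or a column with every off-diagonal entry. Hence $\alpha$ and $\beta$ cannot both vanish.

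Doing this for each $l$ gives an admissible $M$. Give the four base points their nominal vectors. All base vectors are now fixed.

\emph{Step 2: small values on working edges.} Let $\theta$ collect the allowed coordinates of the working vertices. Let $G(\theta)=(G_{\rm con}(\theta),G_{\rm test}(\theta))$ be the values on construction and test edges, and let $\theta(w)$ be the nominal assignment. By Lemma~\ref{lem:ruler},
\begin{equation}\label{eq:nominal}
G_{\rm con}(\theta(w))=0,\qquad G_{\rm test}(\theta(w))_s=\kappa_s(w)\,g_s(M,w)
\end{equation}
for all $w$, where each $\kappa_s$ is a polynomial with no real zero. Take $w^*$ from Lemma~\ref{lem:regular}(a) and put $\theta^*=\theta(w^*)$. Then $G(\theta^*)=0$.

We claim that $DG(\theta^*)$ is onto. Order the constructed vertices by their time of creation. The two edges from such a vertex to its parents do not involve later vertices. Their derivative with respect to the vertex itself has rank two, because the parent vectors are independent. Thus $DG_{\rm con}(\theta^*)$ is onto by block triangularity. Differentiating \eqref{eq:nominal} at $w^*$ shows that the range of $D\theta(w^*)$ lies in the kernel of $DG_{\rm con}(\theta^*)$, and that
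\[
DG_{\rm test}(\theta^*)\,D\theta(w^*)=\operatorname{diag}(\kappa_s(w^*))\,D_wg(M,w^*),
\]
which is onto. This proves the claim. By the submersion theorem, every vector in some neighborhood $U$ of zero equals $G(\theta)$ for a $\theta$ that satisfies the guard conditions.

\emph{Step 3: arbitrary values.} Let $\nu_e\in\{1,2\}$ be the number of working endpoints of a working edge $e$. For large $\tau$, the vector $(\tau^{-\nu_e}T_e)_e$ lies in $U$, so it equals $G(\theta)$ for some $\theta$ as in Step 2. Then $G(\tau\theta)_e=T_e$ on every working edge. The input edges are unaffected and the guard conditions still hold. Choosing the guard vectors gives $\Phi(u)=T$.

\subsection*{False sentences}

Take $x^*$ from Lemma~\ref{lem:regular}(b). Define $T^*$ to be $1$ on guard edges and $0$ on working edges. In input block $l$, let
\[
c=0,\qquad a=\begin{pmatrix}\sqrt{x^*_l}&\sqrt{1-x^*_l}\\ 1&1\end{pmatrix}.
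\]

\emph{$T^*$ lies in the closure of $\operatorname{im}\Phi$.} Step 1 did not use the truth of the sentence, so we may apply it to match the input edges and fix the base vectors. Set every allowed coordinate of every working vertex to $\varepsilon>0$. The guard conditions hold, so the guard edges can be matched exactly. The values on working edges tend to zero with $\varepsilon$.

\emph{$T^*$ does not lie in $\operatorname{im}\Phi$.} Suppose $\Phi(u)=T^*$. Then the guard conditions hold. Multiplying all points by an invertible diagonal matrix and all lines by its inverse preserves types and edge values. We may therefore assume that the base point of type $[3]$ has vector $(1,1,1)$.

By their types and guards, the other starting vertices of Lemma~\ref{lem:ruler} are nonzero multiples of their nominal vectors, for some real $(M,w)$. The same follows inductively for every constructed vertex, since it is nonzero and orthogonal to two independent parents. The test edges now give $g(M,w)=0$.

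In input block $l$, write $u_{q_i}$ and $u_{r_j}$ as in Step 1. The zero values give $q_{ij}=\rho_iM_{ij}$, so $a_{ij}=\rho_iM_{ij}\phi_j$. Since $a$ has no zero row or column, all $\rho_i$ and $\phi_j$ are nonzero. Therefore
\[
(\alpha_l,\beta_l)=\frac{(a_{11}a_{22},\,a_{12}a_{21})}{\rho_1\rho_2\phi_1\phi_2}
=\frac{\big(\sqrt{x_l^*},\sqrt{1-x_l^*}\big)}{\rho_1\rho_2\phi_1\phi_2}.
\]
This contradicts Lemma~\ref{lem:regular}(b). \qed

\section{Proof of Theorem~\ref{thm:upper}}

Clear denominators and put $F=\sum_iQ_i^2$. Then $a\notin S$ exactly when $F(a,w)>0$ for all $w$. Step 1 below is an effective \L ojasiewicz inequality of the kind in \citet{solerno}; we derive the form we need. Step 3 removes ``sufficiently small'' quantifiers by repeated squaring, as in \citet{burgisser}.

\emph{Step 1: a uniform exponent.} We show that there is $D=2^\nu$, with $\nu$ a fixed polynomial in the input size, such that
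\begin{equation}\label{eq:loj}
a\notin S\quad\Longrightarrow\quad \inf_w\ F(a,w)(1+\|w\|^2)^D>0 .
\end{equation}
Fix $a\notin S$, and let $\mu(R)=\min\{F(a,w):\|w\|^2\le R\}>0$ for $R\ge0$. By Fact~\ref{fact:qe}, the set
\[
\{(R,t):\ \exists w\ \text{with}\ \|w\|^2\le R\ \text{and}\ F(a,w)\le t\}
\]
is described by sign conditions on finitely many nonzero real polynomials of degree at most $D=2^\nu$, where $\nu$ does not depend on $a$. Each $(R,\mu(R))$ is a boundary point of this set, so one of these polynomials vanishes there.

Write such a polynomial as $t^j\big(A(R)+tB(R,t)\big)$ with $A\not\equiv0$. For all large $R$ and $0<t\le1$, we have $|A(R)|\ge c_1$ and $|B(R,t)|\le c_2R^D$, with $c_1,c_2>0$. A zero in this range therefore has $t\ge(c_1/c_2)R^{-D}$. There are finitely many polynomials, so $\mu(R)\ge c_3R^{-D}$ for all large $R$, with $c_3>0$ depending on $a$. Since $F(a,w)\ge\mu(\|w\|^2)$, and $F(a,\cdot)$ has a positive minimum on every closed ball, \eqref{eq:loj} follows.

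\emph{Step 2: a compact exhaustion.} For $\delta>0$, let
\[
C_\delta=\{a:\ \delta\|a\|^2\le1,\ \text{and}\ F(a,w)(1+\|w\|^2)^D\ge\delta\ \text{for all }w\}.
\]
These sets are compact and grow as $\delta$ decreases. By \eqref{eq:loj}, their union is the complement of $S$. Define
\[
\Psi(\delta,\varepsilon):\qquad \exists a\in C_\delta\ \exists a'\in S:\ \|a-a'\|^2\le\varepsilon .
\]
Because $C_\delta$ is compact, it meets the closure of $S$ exactly when $\Psi(\delta,\varepsilon)$ holds for all $\varepsilon>0$. Hence
\begin{equation}\label{eq:nonclosed}
S\text{ is not closed}\quad\Longleftrightarrow\quad\exists\delta>0\ \forall\varepsilon>0:\ \Psi(\delta,\varepsilon).
\end{equation}
Moreover, $\Psi$ is an $\exists\forall$ formula of polynomial size. To express the power $D$, quantify $r_0,\dots,r_\nu$ universally along with $w$, and require that $r_0=1+\|w\|^2$ and $r_i=r_{i-1}^2$ for $i\in[\nu]$ together imply $F(a,w)r_\nu\ge\delta$.

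\emph{Step 3: removing the outer quantifiers.} The formula $\forall\varepsilon>0:\Psi(\delta,\varepsilon)$ has three quantifier blocks and remains true when $\delta>0$ decreases. By the threshold property, it holds for some $\delta>0$ if and only if it holds at $\delta_0=2^{-2^{k_1}}$, with $k_1$ polynomially bounded.

The number $\delta_0$ is defined from $1/2$ by $k_1$ existentially quantified squarings. So $\Psi(\delta_0,\varepsilon)$ is again an $\exists\forall$ formula of polynomial size. It remains true when $\varepsilon$ increases. By the threshold property, it holds for all $\varepsilon>0$ if and only if it holds at $\varepsilon_0=2^{-2^{k_2}}$, with $k_2$ polynomially bounded.

Defining $\varepsilon_0$ by squarings as well, we see from \eqref{eq:nonclosed} that $S$ is not closed exactly when the $\exists\forall$ sentence $\Psi(\delta_0,\varepsilon_0)$ is true. Its negation is a $\forall\exists$ sentence computable in polynomial time. \qed

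\section{Proof of Theorem~\ref{thm:shallow}}

Units that are not live contribute only constants, which the output biases absorb. We discard them.

\emph{Stars suffice.} Fix $N$ inputs. Different components of $\Gamma(I)$ use disjoint parameters and outputs, so the prediction set is a product over components. Let $H_k\subseteq\R^N$ be the set of activation vectors of unit $k$. For each weak sign pattern of its preactivations, the activation vectors form a linear image of a polyhedral cone. Thus $H_k$ is a finite union of polyhedral cones.

A star centered at an output has prediction set $\R\mathbf 1+\sum_k(H_k\cup-H_k)$. This is again a finite union of polyhedral cones and is closed; this case is due to \citet{le-b}.

For a star centered at unit $k$, let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The prediction set is the preimage, under $Y\mapsto Y\Pi$, of
\[
Z=\{ch^\top:\ c\text{ arbitrary},\ h\in\Pi H_k\}.
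\]
The cone $\Pi H_k$ is a finite union of polyhedral cones, so it is closed. If $c_sh_s^\top$ converges to a nonzero matrix, normalize $\|h_s\|=1$. Then $c_s$ is bounded, and a convergent subsequence shows that the limit is in $Z$. Since also $0\in Z$, the set $Z$ is closed.

\emph{Stars are necessary.} A connected bipartite graph that is not a star contains a path with three edges. So there are distinct units $k,k'$ and distinct outputs $i,i'$ such that $k$ is adjacent to $i$ and $i'$, and $k'$ is adjacent to $i$. Take the inputs $t\mathbf 1$ for $t=-2,-1,\dots,4r$. On these inputs, every live unit can compute exactly the functions $(at+b)_+$.

For $0<\varepsilon<1$, let $k$ compute $(t+\varepsilon)_+$ and let $k'$ compute $(t-\varepsilon)_+$. Send
\[
\frac{(t+\varepsilon)_+-(t-\varepsilon)_+}{2\varepsilon}\ \text{ to output }i,\qquad (t+\varepsilon)_+\ \text{ to output }i'.
\]
Number the other units by $j\in[r-2]$. Let the $j$th compute $(t-4j)_+$ and send it, with weight one, to one adjacent output. All other output weights and biases are zero. The predictions converge as $\varepsilon\to0$, and we take their limits as labels. The infimum of the loss is then zero.

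Consider the second differences $\Delta h(t)=h(t+1)-2h(t)+h(t-1)$, and the windows $\{-1,0,1\}$ and $\{4j\}$ for $j\in[r-2]$. For any unit, $\Delta h$ is nonnegative and is supported on at most two consecutive integers. So its support meets at most one window.

Suppose some network fits the labels exactly. At each $4j$, some output has a nonzero second difference. This uses $r-2$ units and leaves at most two for the window $\{-1,0,1\}$. On that window, outputs $i$ and $i'$ have second differences $(\tfrac12,0,-\tfrac12)$ and $(0,1,0)$. The plane spanned by these two vectors must therefore be spanned by two nonnegative vectors. But its only nonnegative vectors are multiples of $(0,1,0)$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:deep}}

By placing the inputs on a coordinate axis and giving zero labels to all outputs but one, we may assume one input and one output. A \emph{kink} of a continuous piecewise affine function is a point where its slope changes. It is \emph{convex} if the slope increases there and \emph{concave} otherwise. A \emph{knot} of a network is the zero of a nonconstant first-layer preactivation.

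We use a sawtooth, as in depth separation and region counting \citep{telgarsky,serra}. For $n\ge3$, put $s_0=-4$, and for $i\in[n]$ put $s_i=2(-1)^{i+1}$ and $a_i=s_i-s_{i-1}$. Each $a_i$ is a nonzero integer, and $a_3=4$. Define
\begin{equation}\label{eq:saw}
z(t)=b+a_3(3-t)_++\sum_{i\in[n],\,i\ne3}a_i(t-i)_+,
\end{equation}
with $b$ chosen so that $z(1)=-1$. The points $1,\dots,n$ cut $\R$ into open intervals $J_0,\dots,J_n$. The slope of $z$ on $J_i$ is $s_i$, and $z(i)=(-1)^i$. Thus $z$ is affine and injective on each $J_i$, with image containing $(-1,1)$. Let $\xi_i$ be its zero in $J_i$. Then $\xi_0=3/4$ and $\xi_i=i+1/2$ for $i\ge1$.

\subsection*{Two hidden layers}

Let the widths be $n,k\ge3$. Put
\[
\lambda(t)=\frac{t}{n+1},\qquad \psi(s)=\sum_{j=1}^{k-2}\Big(-s-\frac jk\Big)_++(1+s)\mathbf 1\{s>0\}.
\]
Define $y(\xi_i)=\lambda(\xi_i)\in(0,1)$, and $y(t)=\psi(z(t))$ at all other $t$. The function $y$ is affine between consecutive \emph{break points}, which are:
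\begin{itemize}
\item the kinks $1,\dots,n$, which are present because $\psi'(\pm1)\ne0$;
\item $k-2$ convex kinks in each $J_i$, where $z=-j/k$;
\item one jump in each $J_i$, at $\xi_i$.
\end{itemize}
Choose $0<\delta<1/8$ so that the windows $[\beta-3\delta,\beta+3\delta]$ around the break points $\beta$ are disjoint. The data are the points $\beta+j\delta$ for $j=-3,\dots,3$, labeled by $y$.

\emph{Step 1: the infimum is zero.} In \eqref{eq:saw}, move knot $i$ to $i+\varepsilon\eta_i$ and add the constant $\varepsilon\eta_0$. Call the result $z_\varepsilon$. For small $\varepsilon>0$,
\[
z_\varepsilon(\xi_j)=\varepsilon\Big(\eta_0+a_3\eta_3-\sum_{i=1}^ja_i\eta_i\Big),\qquad j=0,\dots,n.
\]
As all $a_i$ are nonzero, we can fix $\eta$ so that $z_\varepsilon(\xi_j)=\varepsilon\lambda(\xi_j)$ for every $j$. Let
\[
\psi_\varepsilon(s)=\sum_{j=1}^{k-2}\Big(-s-\frac jk\Big)_++\frac{s_+}{\varepsilon}-\Big(\frac1\varepsilon-1\Big)(s-\varepsilon)_+ .
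\]
This equals $\psi(s)$ for $s\le0$, equals $s/\varepsilon$ on $[0,\varepsilon]$, and equals $1+s-\varepsilon$ for $s\ge\varepsilon$. Hence $\psi_\varepsilon\circ z_\varepsilon$, which is a network of widths $(n,k)$, converges pointwise to $y$.

\emph{Step 2: an exact fit uses every available kink.} Suppose that
\[
f=c_0+\sum_{j=1}^kc_j(\zeta_j)_+
\]
fits the data, where each $\zeta_j$ lies in the span $V$ of the constants and the $n$ first-layer activations. There are at most $n$ knots. On each open interval they cut out, every $\zeta_j$ is affine, so $f$ has at most $k$ kinks there. Thus $f$ has at most $n+(n+1)k$ kinks.

For each kink $\beta$ of $y$, the data force a kink of $f$ in $(\beta-\delta,\beta+\delta)$. Now consider the window of $\xi_i$. There $y=0$ on the side where $z<0$, and $y=1+z$ on the side where $z>0$. The second difference of the labels over $\xi_i$ and its two nearest data points on the negative side is $\lambda(\xi_i)>0$. On the positive side it is $\lambda(\xi_i)-1<0$. So $f$ has a convex kink on the negative side and a concave kink $\kappa_i$ on the positive side, each at distance strictly between $0$ and $2\delta$ from $\xi_i$.

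We have found $n+(n+1)(k-2)+2(n+1)=n+(n+1)k$ kinks, so there are no others. The single kink of $f$ in the window of a kink $\beta$ of $y$ is $\beta$ itself. Otherwise it would be the only kink in the interior of $[\beta-2\delta,\beta]$ or of $[\beta,\beta+2\delta]$, although the three labeled points in each of these intervals are collinear. Hence $f=y$ on that window.

Equality in the count has further consequences. There are $n$ distinct knots, and each is a kink of $f$. Every interval they cut out contains exactly $k$ kinks, one at a sign change of each $\zeta_j$, and all $c_j$ with $j\ge1$ are nonzero. So the $i$th knot is the $(k+1)i$th kink of $f$ from the left, which is the point $i$. After rescaling the first-layer units,
\begin{equation}\label{eq:V}
V=\operatorname{span}\big\{1,\ (\omega_i(t-i))_+:\ i\in[n]\big\}\quad\text{for some signs }\omega_i\in\{\pm1\}.
\end{equation}

\emph{Step 3: the concave unit.} The kink of unit $j$ in $J_i$ is concave exactly when $c_j<0$. The only concave kink of $f$ in $J_i$ is $\kappa_i$. So exactly one second-layer unit has a negative coefficient. Rescale that coefficient to $-1$ and call its preactivation $\zeta\in V$. Then $\zeta$ changes sign at every $\kappa_i$.

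On the side of $\kappa_i$ away from $\xi_i$, the affine piece of $f$ passes through the two outermost labeled points of the window, so it agrees with $1+z$. Its affine extension has value $1$ at $\xi_i$. The piece on the other side of $\kappa_i$ has value $f(\xi_i)=\lambda(\xi_i)$ there. These two affine functions differ by $\pm\zeta$ on $J_i$, so $|\zeta(\xi_i)|=1-\lambda(\xi_i)$.

Since $\zeta$ is continuous and changes sign inside every $J_i$, its slopes alternate in sign. From here on we use only its zeros, the values $|\zeta(\xi_i)|$ and its membership in $V$. We may therefore replace $\zeta$ by $-\zeta$ and assume that its slopes have the same signs as those of $z$. As $z(\kappa_i)>0$, this gives $\zeta(\xi_i)<0$, so $\zeta(\xi_i)=\lambda(\xi_i)-1$.

The function $\zeta-\lambda+1$ is affine on $J_i$ and vanishes at $\xi_i$, so it is a multiple of $z$ there. The multiples agree across the knots, by continuity and because $z(i)\ne0$. Therefore
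\[
\zeta=\lambda-1+\gamma z\qquad\text{for some }\gamma\in\R.
\]
Evaluate this at $\kappa_0<1$. We have $\zeta(\kappa_0)=0$, $\lambda(\kappa_0)<1/4$ and $0<z(\kappa_0)<8\delta<1$. Hence $\gamma>3/4$.

On the other hand, the slope of $\zeta$ jumps by $\gamma a_i$ at $i$, so $\gamma a_i$ is the coefficient of $(\omega_i(t-i))_+$ in \eqref{eq:V}. Computing the slope on $J_0$ in both ways gives
\[
\frac1{n+1}-4\gamma=-\gamma\sum_{i:\,\omega_i=-1}a_i .
\]
Thus $1/(n+1)$ is an integer multiple of $\gamma$, and $|\gamma|\le1/(n+1)\le1/4$. This contradiction shows that no exact fit exists.

\subsection*{More hidden layers}

Suppose that an architecture $\mathcal A$ with scalar input has a finite data set $(\Omega,y)$ with an unattained infimum of zero. After an affine change of the input, $\Omega\subset(-1,1)$. Put a new fully connected hidden layer of width $n\ge3$ in front of $\mathcal A$. With $z$ from \eqref{eq:saw}, use the finite input set $z^{-1}(\Omega)$ and the labels $y\circ z$.

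Composing approximate fits for $\mathcal A$ with $z$ shows that the new infimum is zero. Suppose it is attained. The new layer has at most $n$ knots, so one of the $n+1$ intervals $J_i$ contains none. On that interval the new layer is affine, and the fitted network agrees with a network of architecture $\mathcal A$. Composing the latter with the affine inverse of $z|_{J_i}$ fits $(\Omega,y)$ exactly, a contradiction. Induction on the number of hidden layers completes the proof. \qed

\end{document}
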